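# A Spectral Universality Class for Three-Dimensional Anharmonic Crystals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest eigenvalues of the symmetrized $L\times L$ matrix formed by a planar slice of a three-dimensional lattice field with gradient interaction. For every even interaction whose second derivative is bounded above and away from zero, we prove that these eigenvalues grow like $\sqrt{\log L}$. After an affine normalization, their squares converge to a point process that does not depend on the interaction. This process is neither the Airy process nor a Poisson process. The corresponding eigenvectors spread over all length scales, with limiting weight $\sqrt\theta$ on the Fourier modes below $L^\theta$. For the harmonic crystal we also find the $\log\log L$ correction to the edge. The proof eliminates momentum shells one at a time, and the inverse spectral parameter acts as an asymptotically free coupling. In this family of Boltzmann ensembles, universality of the scaling limit thus implies universality of the extreme eigenvalues.

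## I. Introduction

Universality has two meanings in statistical physics. Lattice models with different interactions can share a continuum limit, and random matrices with different entries can share their eigenvalue statistics. Önder, Saberi and Moessner [1] asked whether the two can be placed in one framework. They read a planar slice of an equilibrium configuration as a matrix, and proposed that universality classes of lattice models should correspond to spectral universality classes. Their evidence consists of Wick and scaling calculations and of Monte Carlo data; see also [2].

Their power counting singles out correlations that decay like $1/r$. This is the decay of a three-dimensional field at the Gaussian fixed point, and it is the borderline between bounded and unbounded spectra [1,3]. Every length scale then contributes equally to the largest eigenvalue. This includes the short scales, where the field is not Gaussian, while the continuum limit controls only a vanishing fraction of the scales. It is therefore not evident that the continuum limit says anything about the edge.

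Earlier theorems do not reach this case. The global density is known for large classes of stationary fields [4,5], but it does not locate individual eigenvalues. The Tracy–Widom theorem of Alt, Erdős, Krüger and Schröder [6] assumes much faster decay of correlations. The error term in the Gaussian norm bound of [7] is here larger than the norm itself. Recent work on other edge regimes treats independent entries [8], or Gaussian-type power-law models whose edge law is left conjectural [9]. We know of no published limit law for the slices considered here, even for the harmonic crystal.

We prove the correspondence proposed in [1] for the extreme eigenvalues of uniformly convex gradient models in three dimensions. No smallness of the anharmonicity is assumed. The result follows from a general theorem for ensembles at the borderline: under symmetry, concentration and covariance assumptions, the limiting edge process is determined by the scaling limit of the field. All other information about the model enters through one deterministic shift.

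The method iterates Schur complements. This idea goes back to the matrix renormalization group of Brézin and Zinn-Justin [10] and the spectral renormalization of Bach, Fröhlich and Sigal [11]. A renormalization treatment of the density for power-law variance profiles appears in [12]. On the lattice side we use the methods of [13–16].

The paper is organized as follows. Section II defines the ensembles and states the results. Section III constructs the flow, and Section IV derives the edge process from it. Section V treats the anharmonic crystal. Sections VI and VII discuss extensions and open questions. The Appendix proves the scaling limit in the periodic geometry that we need.

## II. Definition and Scope

Let $\phi:\mathbb Z_L^3\to\mathbb R$ satisfy $\sum_{\mathbf x}\phi(\mathbf x)=0$ and have the Boltzmann weight

$$
\exp\Big(-\sum_{\langle\mathbf x,\mathbf y\rangle}W\big(\phi(\mathbf x)-\phi(\mathbf y)\big)\Big),\qquad W\in C^2\text{ even},\quad 0<c_-\le W''\le c_+<\infty. \tag{II.1}
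$$

The temperature is absorbed in $W$. Following [1], set

$$
\mathcal M_{xy}=\frac{\phi(x,y,0)+\phi(y,x,0)}{\sqrt{2L}},\qquad \chi_L=\sum_{x\in\mathbb Z_L}\mathbb E\,\phi(0,0,0)\phi(x,0,0).
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathcal M$, with unit eigenvectors $\psi_i$. Fourier modes are labelled by integers $j\in(-L/2,L/2]$.

**Theorem 1.** There is a random real sequence $\xi_1\ge\xi_2\ge\cdots$ with the following property. For every $W$ as in (II.1), there are a stiffness $\kappa\in[c_-,c_+]$ and numbers $E_L$ such that

$$
\big(\pi\kappa\lambda_i^2-E_L\big)_{i\ge1}\Longrightarrow(\xi_i)_{i\ge1}\qquad(L\to\infty)
$$

in finite-dimensional distributions. Moreover:

(a) $E_L=2\pi\kappa\chi_L+O(\log\log L)=(1+o(1))\log L$. For $W(t)=t^2/2$ we have $\kappa=1$ and

$$
E_L=\log L+\tfrac12(\log2)\log\log L+O(1).
$$

(b) Almost surely $\xi_i=-\log i+O(\log\log i)$. There are $c,C>0$ such that, for each $k$ and all sufficiently large $x$,

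$$
\mathbb P(\xi_1>x)\ge e^{-Cx},\qquad \mathbb P(\xi_k>x)\le e^{-ck^2x}.
$$

(c) For fixed $i$ and $\theta\in(0,1)$, $\sum_{|j|\le L^\theta}|\hat\psi_i(j)|^2\to\sqrt\theta$ in probability.

By (b), the right tail of $\xi_1$ is of exponential order, which excludes the Tracy–Widom and Fréchet laws. A Poisson process would have $\mathbb P(\xi_k>x)\sim\mathbb P(\xi_1>x)^k/k!$, which (b) excludes for large $k$. By (a), $\lambda_1\sim\sqrt{2\chi_L}$. The row-sum diagnostic $2\sqrt{\chi_L}$ of [1] thus has the correct order and is too large by a factor $\sqrt2$.

We now isolate what the proof uses. Let $X$ be a Hermitian matrix indexed by Fourier modes, and put $N=\lfloor\log_2L\rfloor-1$. For $0\le a<N$, let $P_a$ project onto $|j|<2^a$, and set $P_{-1}=0$ and $P_N=1$. We write $Q_a=P_a-P_{a-1}$, and use the same symbol for this shell of indices. Define

$$
[X]_a=P_aXP_a-P_{a-1}XP_{a-1},\qquad \|X\|_\star^2=\sum_a2^a\|[X]_a\|_{\rm HS}^2,
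$$

$$
S_{jk}=\mathbb E|X_{jk}|^2,\qquad c_a=\sum_{k\in Q_a}S_{0k},\qquad \chi(a)=\sum_{b=1}^ac_b.
$$

**Definition (Marginal Ensemble).** A sequence of such random matrices, with $L\to\infty$, is *marginal* if the following hold with a constant $C_0$ independent of $L$.

- (A1) The law of $X$ is invariant under $X\mapsto-X$ and under conjugation by $\operatorname{diag}(e^{2\pi\mathrm ij/L})$.
- (A2) $\mathbb P(|F(X)-\mathbb EF(X)|>t)\le2e^{-t^2/C_0}$ for every real function $F$ that is 1-Lipschitz for $\|\cdot\|_\star$.
- (A3) For $a\ge1$ and $|j|<2^{a-1}$, we have $c_a\ge1/C_0$ and $\sum_{k\in Q_a}|S_{jk}-S_{0k}|\le C_0(|j|2^{-a})^{1/2}$.
- (A4) The entries of $X$ converge jointly in law to an array $X^\infty$.

Neither $X$ nor $X^\infty$ is assumed to be Gaussian. Write $\chi^\infty(a)=\lim_L\chi(a)$, and define $E_L$ by $\mathbb E\arctan(\lambda_1(X)^2-E_L)=0$.

**Theorem 2.** For a marginal ensemble the following hold.

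(i) The sequence $(\lambda_i(X)^2-E_L)_i$ converges in finite-dimensional distributions to a real sequence $(\xi_i)$ whose law depends only on the law of $X^\infty$. Also $E_L=2\chi(N)+O(\log N)$.

(ii) Almost surely $\xi_i=-2\chi^\infty(\lfloor\log_2i\rfloor)+O(\log\log i)$. For each $k$ and all large $x$, $\mathbb P(\xi_k>x)\le e^{-ck^2x}$, where $c=c(C_0)>0$. If $X^\infty_{00}$ is Gaussian with variance $s>0$, then $\mathbb P(\xi_1>x)\ge e^{-x/s}$ for large $x$.

(iii) Fix $i$ and $\theta\in(0,1)$, and let $a=\lfloor\theta N\rfloor$. Then $|P_a\psi_i|^2-\sqrt{\chi(a)/\chi(N)}\to0$ in probability.

## III. Eliminating Momentum Shells

In this section and the next, constants depend only on $C_0$ unless stated otherwise. We write $\|\cdot\|$ for the operator norm and $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Lipschitz constants of matrix-valued functions of $X$ are taken from $\|\cdot\|_\star$ to $\|\cdot\|$.

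### A. The Recursion

Let $F(X)$ be Hermitian, $\ell$-Lipschitz and supported on the range of $P_a$. Applying (A2) to its quadratic form on a $1/4$-net of the unit sphere gives

$$
\|F-\mathbb EF\|\le C\ell\,2^{a/2}, \tag{III.1}
$$

both in $\|\cdot\|_2$ and with probability at least $1-e^{-2^a}$.

The clipping map $\operatorname{cl}_K(Y)=Y\min(1,K/\|Y\|)$ is odd, 2-Lipschitz in operator norm, and commutes with unitary conjugation. By (III.1) we can fix $K$ so that $\bar X_a=\operatorname{cl}_K([X]_a)$ equals $[X]_a$ with probability at least $1-e^{-2^a}$. Put

$$
A_a=Q_a\bar X_aQ_a,\qquad B_a=Q_a\bar X_aP_{a-1}.
$$

Let $D$ be deterministic and diagonal, with $\|D\|\le1$. By (A1), $\mathbb EB_a^*DB_a$ is diagonal, with entries $\sum_{k\in Q_a}S_{jk}D_{kk}+O(2^{-a})$. Write $Z^\circ=Z-Z_{00}\mathbf 1$. Then (A3) gives

$$
\|P_{a'}(\mathbb EB_a^*DB_a)^\circ P_{a'}\|\le C2^{(a'-a)/2}\qquad(a'<a). \tag{III.2}
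$$

Let $\bar c_a=\mathbb E(B_a^*B_a)_{00}=c_a+O(2^{-a})$. Fix $a_0\ge2$ so that $1/(2C_0)\le\bar c_a\le K^2$ for $a\ge a_0$.

Given a real number $\lambda$, set $u_N=\lambda$. For $a=N,N-1,\dots$ define

$$
\begin{aligned}
g_a&=1/u_a,\qquad \Phi_a=\sum_{b>a}P_a(R_b-\mathbb ER_b)P_a,\qquad \delta_a=\sum_{b>a}P_a(\mathbb ER_b)^\circ P_a,\\
\Psi_a&=\operatorname{cl}_{K'}(\Phi_a/g_a),\qquad H_a=\bar X_a+g_a\Psi_a+\delta_a,\\
R_a&=P_{a-1}H_aQ_a\,(u_a-Q_aH_aQ_a)^{-1}Q_aH_aP_{a-1},\\
r_a&=\mathbb E(R_a)_{00},\qquad u_{a-1}=u_a-r_a .
\end{aligned}\tag{III.3}
$$

The flow *reaches* a level $a\ge a_0$ if $u_b\ge\bar u$ for all $b\ge a$. The constants $K'$ and $\bar u$ are chosen below. The quantities $u_a$ and $\delta_a$ are deterministic. The effective matrix at level $a$ is

$$
Y_a=P_aXP_a+\Phi_a+\delta_a .
$$

### B. Bounds Along the Flow

**Lemma 3.** One can choose $K'$ and $\bar u$ so that the following hold whenever the flow reaches $a$.

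(i) The matrix $\delta_a$ is diagonal, $\|\delta_a\|\le Cg_a$, and

$$
u_a^2-u_{a-1}^2=2\bar c_a+O(g_a^2)\ge c. \tag{III.4}
$$

(ii) There is an event $\mathcal G_a$, of probability at least $1-Ce^{-2^a}$, on which the following hold for all $b\ge a$. The block of $\lambda-X$ on the range of $1-P_b$ is positive definite, its Schur complement is $u_b-Y_b$, and $\|Y_b-P_bXP_b\|\le Cg_b\le2$. In particular,

$$
\#\{i:\lambda_i(X)>\lambda\}=\#\{i:\lambda_i(Y_a)>u_a\}\quad\text{on }\mathcal G_a. \tag{III.5}
$$

*Proof.* We use downward induction. The hypothesis is that $\|\delta_b\|\le1$ at the levels treated so far. We take $\bar u\ge\max(K',2K+4)$, so that $\|H_b\|\le K+2\le u_b/2$. Then $R_b\ge0$, and hence $g_b\le g_a$ for $b>a$. Every operation in (III.3) commutes with the conjugation in (A1), so $\mathbb ER_b$ is diagonal.

*Fluctuations.* The matrix $R_b$ is a $Cg_b$-Lipschitz function of $H_b$, with $C$ depending only on $K$. Suppose that $H_b$ is $3\cdot2^{-b/2}$-Lipschitz for all $b>a$. Then $\Phi_a$ is $Cg_a2^{-a/2}$-Lipschitz, and $H_a$ is $(2+Cg_a)2^{-a/2}$-Lipschitz. The supposition therefore propagates if $\bar u$ is large. These constants do not involve $K'$. By (III.1) we can now fix $K'$ so that $g_a\Psi_a=\Phi_a$ with probability at least $1-e^{-2^a}$.

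Expand the inverse in (III.3) and use $Q_a\delta_aP_{a-1}=0$. Dropping the index $a$, we obtain on the range of $P_{a-1}$

$$
R=gB^*B+\tilde R,\qquad \tilde R=g^2(B^*\Psi+\Psi B+B^*AB+B^*\delta B)+g^3T. \tag{III.6}
$$

Here $T$ is a polynomial in $g$, the blocks of $\bar X,\Psi,\delta$, and $(1-gQHQ)^{-1}$. It is therefore a bounded Lipschitz function of $(g,\bar X,\Psi,\delta)$. It follows that $\tilde R_b$ is $Cg_b^22^{-b/2}$-Lipschitz in $X$. For $b>a$, (III.1) gives

$$
\begin{aligned}
\|P_a(B_b^*B_b-\mathbb EB_b^*B_b)P_a\|_2&\le C2^{(a-b)/2},\\
\|P_a(\tilde R_b-\mathbb E\tilde R_b)P_a\|_2&\le Cg_b^2\,2^{(a-b)/2}.
\end{aligned}\tag{III.7}
$$

Split $\Phi_a=\Phi_a^{\rm q}+\tilde\Phi_a$ according to the two terms of $R_b$. Then $\Phi_a^{\rm q}$ is an even function of $X$, and $\|\tilde\Phi_a\|_2\le Cg_a^2$.

*Expectations.* The matrices $B^*AB$ and $B^*\operatorname{cl}_{K'}(\Phi^{\rm q}/g)$ are odd in $X$, so they have mean zero. Also $\|\Psi-\operatorname{cl}_{K'}(\Phi^{\rm q}/g)\|_2\le Cg$. Hence

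$$
\mathbb ER=\mathbb EB^*(g+g^2\delta)B+J,\qquad J=g^2\,\mathbb E(B^*\Psi+\Psi B)+g^3\,\mathbb ET=O(g^3). \tag{III.8}
$$

In particular $r_b=\bar c_bg_b+O(g_b^2)$, so $u_b^2-u_{b-1}^2$ lies between two positive constants. Consequently

$$
u_b^2\asymp u_a^2+b-a,\qquad \sum_{b>a}g_b^p\le C_p\,g_a^{p-2}\quad(p>2). \tag{III.9}
$$

Combining (III.2), (III.8) and (III.9),

$$
\|\delta_a\|\le C\sum_{b>a}\big(g_b2^{(a-b)/2}+g_b^3\big)\le Cg_a .
$$

This closes the induction if $\bar u$ is large. Inserting the bound in (III.8) gives $r_a=\bar c_ag_a+O(g_a^3)$, which proves (III.4).

*Schur complements.* Let $\mathcal G_a$ be the event that neither clipping acts at any level $b\ge a$. On this event $Q_bY_b=Q_bH_b$. The $Q_b$ block of $u_b-Y_b$ is thus positive definite, and eliminating it leaves

$$
P_{b-1}(u_b-Y_b)P_{b-1}-R_b=u_{b-1}-Y_{b-1}.
$$

Since $u_N-Y_N=\lambda-X$, part (ii) follows. Equation (III.5) is the additivity of inertia. ∎

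Summing (III.4) yields

$$
u_b^2=u_a^2+2\chi(b)-2\chi(a)+O(\log b)\qquad(b\ge a). \tag{III.10}
$$

The coupling $g_b$ thus decays like $b^{-1/2}$ towards high momenta. The quadratic terms are controlled by the covariance and the cubic terms by parity. The remaining terms, which contain the unknown higher cumulants, are $O(g_b^3)$ and hence summable in $Y_a$.

The error $O(g_b^2)$ in (III.4) is not summable. The next lemma shows that it almost cancels between two flows.

### C. Comparing Two Flows

We mark a second flow by primes, and write $\Delta$ for the difference between the two flows.

**Lemma 4.** (i) Suppose that two flows for the same $X$ reach $a$, that $u_a\le a$, and that $|\Delta u_b|\le1$ for all $b\ge a$. Then

$$
\|\Delta Y_a\|_2\le Cg_a^{3/2},\qquad |\Delta(u_{a-1}^2)-\Delta(\lambda^2)|\le Cg_a^{1/2}.
$$

(ii) Let $X$ and $X'$ run through two coupled marginal ensembles, with $X-X'\to0$ entrywise in probability. Suppose that both flows reach a fixed level $a$, with $u_b^2\asymp u_b'^2\asymp b$ uniformly. If $\limsup|\Delta u_b|\le1$ for each fixed $b\ge a$, then $\limsup\|\Delta Y_a\|_2\le Ca^{-3/4}$.

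*Proof.* (i) Let $b\ge a$. We have $|\Delta g_b|\le2g_b^2$, and Lemma 3 gives $\|\Delta\delta_b\|\le Cg_b$. By (III.7), the matrices $\Delta\Phi_b^{\rm q}$, $\tilde\Phi_b$ and $\tilde\Phi_b'$ are $O(g_b^2)$ in $\|\cdot\|_2$. Hence $\|\Delta\Phi_b\|_2\le Cg_b^2$ and $\|\Delta\Psi_b\|_2\le Cg_b$. From (III.6),

$$
\|\Delta T_b\|_2\le Cg_b,\qquad \|\Delta\tilde R_b\|_2\le Cg_b^3 .
$$

Using the better of this bound and (III.7) in each term of $\tilde\Phi_b$, we get

$$
\|\Delta\tilde\Phi_b\|_2\le C\sum_{n\ge1}\min\big(g_b^3,\,g_b^22^{-n/2}\big)\le Cg_b^{5/2}.
$$

Since $u_b\le Cb$, removing the clipping from $\Psi_b$ in the first term of $J_b$ costs at most $Cg_b^2e^{-2^{b-1}}\le Cg_b^4$. By parity,

$$
J_b=g_b\,\mathbb E(B_b^*\tilde\Phi_b+\tilde\Phi_bB_b)+g_b^3\,\mathbb ET_b+O(g_b^4).
$$

Therefore $\|\Delta J_b\|\le Cg_b^{7/2}$. Now (III.2), (III.8) and (III.9) give

$$
\|\Delta\delta_b\|\le C\sum_{b'>b}\big(g_{b'}^22^{(b-b')/2}+g_{b'}^{7/2}\big)\le Cg_b^{3/2}.
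$$

This proves the first claim. For the second, write

$$
u_b^2-u_{b-1}^2=2\bar c_b+2g_b\,\mathbb E(B_b^*\delta_bB_b)_{00}+2u_b(J_b)_{00}-r_b^2 .
$$

The difference of the right-hand sides for the two flows is $O(g_b^{5/2})$. Sum over $b\ge a$ using (III.9).

(ii) For each fixed $b$, both $\Delta\bar X_b$ and $\Delta(P_bXP_b)$ tend to zero in $\|\cdot\|_2$, by (A2). The terms in the sums defining $\Phi$ and $\delta$ are bounded by summable sequences, uniformly in $L$, by (III.2), (III.7) and (III.8). The limit superior can thus be taken inside these sums. The proof of the first claim in (i) then applies, with each norm replaced by its limit superior and each $g_b$ in the bounds replaced by $Cb^{-1/2}$. ∎

## IV. The Edge Process

This section proves Theorem 2.

### A. Locating the Eigenvalues

Fix $a\ge a_0$. The set of $\lambda$ for which $u_b>\bar u$ at all levels $b\ge a$ is open and contains all large $\lambda$. On its unbounded component, $u_a$ is continuous, tends to infinity with $\lambda$, and tends to $\bar u$ at the left endpoint. For each $u\ge\bar u$ we may therefore choose $\lambda(a,u)$ whose flow reaches $a$ with $u_a=u$.

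Take $\lambda_*=\lambda(a_0,\bar u)$ as a reference value, and mark its flow by a star. By (III.10),

$$
u_b^{*2}=2\chi(b)+O(\log b)\asymp b,\qquad \lambda_*^2=2\chi(N)+O(\log N). \tag{IV.1}
$$

Let $a$ be large, $\bar u\le u\le a$ and $N\ge a^5$. By (III.10), the flow of $\lambda(a,u)$ satisfies $|u_b-u_b^*|\le1$ for $b\ge a^5$. Lemma 4(i) at level $a^5$ then gives

$$
\lambda(a,u)^2-\lambda_*^2=u^2-2\chi(a)+O(\log a). \tag{IV.2}
$$

Splitting a matrix into its block-diagonal and block-triangular parts also gives

$$
\|(P_a-P_b)X(P_a-P_b)\|\le3\Big(\sum_{b<b'\le a}\|[X]_{b'}\|^2\Big)^{1/2}. \tag{IV.3}
$$

*The upper tail.* Take $u=a$, so that $\lambda(a,a)^2-\lambda_*^2=a^2+O(a)$. Given $k$, let $b\ge-1$ be maximal with $\operatorname{rank}P_b\le k/2$. By interlacing, $\lambda_k(P_aXP_a)$ is at most the average of the top $\lceil k/2\rceil$ eigenvalues of the compression in (IV.3). This average has mean at most $C\sqrt a$. Its Lipschitz constant is at most $Ck^{-1/2}2^{-b/2}\le C/k$. By (A2) and Lemma 3(ii), for large $a$,

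$$
\mathbb P\big(\lambda_k(X)>\lambda(a,a)\big)\le2e^{-ck^2a^2}+Ce^{-2^a}. \tag{IV.4}
$$

In the other direction, $\lambda_1(Y_a)\ge X_{00}-2$ on $\mathcal G_a$, so

$$
\mathbb P\big(\lambda_1(X)>\lambda(a,a)\big)\ge\mathbb P(X_{00}>a+2)-Ce^{-2^a}. \tag{IV.5}
$$

*The counting function.* We claim that there is a constant $m$ such that, with probability at least $1-Ce^{-2^{a-m}}$,

$$
\lambda_{2^{a+1}}(X)\le\lambda(a,\bar u)<\lambda_{2^{a-m}}(X). \tag{IV.6}
$$

The first inequality follows from (III.5), since $\operatorname{rank}P_a<2^{a+1}$.

For the second, put $a'=a-m$ and $Z=(P_a-P_{a'})XQ_{a'}$. If no shell of $X$ at a level $\ge a'$ is clipped, then $Z^*Z=\sum_{a'<b\le a}Q_{a'}B_b^*B_bQ_{a'}$. By (III.1) and (III.2), with the stated probability,

$$
cm-C\le Z^*Z\le Cm
$$

on the range of $Q_{a'}$. By (IV.3), the compression of $X$ to the range of $P_a-P_{a'}$ has norm at most $C_1\sqrt m$. For $f$ in the range of $Q_{a'}$, let $v=f+Zf/(C_1\sqrt m)$. Then $|v|^2\le C|f|^2$, and

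$$
v^*Xv\ge-K|f|^2+\frac{|Zf|^2}{C_1\sqrt m}\ge(c\sqrt m-C)|f|^2 .
$$

For a large fixed $m$ this exceeds $(\bar u+2)|v|^2$. These vectors form a space of dimension $2^{a-m}$, so Lemma 3(ii) proves (IV.6).

Equations (IV.2), (IV.4) and (IV.6) show that $\lambda_i(X)>0$ with probability tending to one. They also show that

$$
t_i:=\lambda_i(X)^2-\lambda_*^2
$$

is tight for each $i$. Hence $E_L=\lambda_*^2+O(1)$, and (IV.1) gives the estimate of $E_L$ in Theorem 2(i).

### B. Convergence

Define $t_{i,a}=2u_a^*\big(\lambda_i(Y_a^*)-u_a^*\big)$. We first show that, for every $\varepsilon>0$,

$$
\lim_{a\to\infty}\limsup_{L\to\infty}\mathbb P(|t_i-t_{i,a}|>\varepsilon)=0. \tag{IV.7}
$$

Fix $x\in\mathbb R$ and start a flow from $\lambda=(\lambda_*^2+x)^{1/2}$. Suppose that $|u_{b'}-u_{b'}^*|\le1$ for all $b'\ge b$. Lemma 4(i) gives $u_{b-1}^2-u_{b-1}^{*2}=x+O(b^{-1/4})$. The supposition therefore propagates down to a level depending only on $x$ and $C_0$. Above that level,

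$$
2u_a^*(u_a-u_a^*)=x+O_x(a^{-1/4}),\qquad u_a^*\|Y_a-Y_a^*\|_2\le Ca^{-1/4}. \tag{IV.8}
$$

By (III.5), outside an event of vanishing probability, $t_i>x$ is equivalent to $t_{i,a}>x+o(1)$. Here the error tends to zero in probability as $a\to\infty$, uniformly in large $L$. Applying this on a finite grid of values of $x$, and using tightness, proves (IV.7).

By (A4) and the Skorokhod representation, we may assume that $X\to X^\infty$ entrywise almost surely. Take any two subsequences of sizes, and mark the second by primes. For fixed $b$ we have $\chi(b)-\chi'(b)\to0$. Thus (IV.1) gives

$$
\limsup|\Delta u_b^*|\le Cb^{-1/2}\log b .
$$

For large $a$, Lemma 4(ii) therefore applies to the two reference flows. It gives $\limsup u_a^*\|\Delta Y_a^*\|_2\le Ca^{-1/4}$. Together with (IV.7) and tightness, this shows that

$$
t_i-t_i'+2u_a^*\,\Delta u_a^*\longrightarrow0
$$

in probability, when first the sizes and then $a$ tend to infinity.

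The last term is deterministic and does not depend on $i$. The two sequences $(\lambda_i^2-E_L)_i$ thus agree asymptotically up to a common deterministic shift. Since they are tight, the normalization $\mathbb E\arctan(\lambda_1^2-E_L)=0$ forces this shift to tend to zero. Hence $\lambda_i^2-E_L$ is Cauchy in probability.

Two marginal ensembles with the same limiting law can be interleaved to form a single marginal ensemble. They therefore have the same limit $(\xi_i)$, which proves (i).

Now let $L\to\infty$ in (IV.4)–(IV.6) and use (IV.2). The first two estimates give the tail bounds in (ii). The third gives the asymptotics of $\xi_i$, by the Borel–Cantelli lemma.

### C. Eigenvectors

Let $a=\lfloor\theta N\rfloor$, $\psi=\psi_i$ and $\lambda_\pm=(\lambda_*^2\pm x)^{1/2}$. Constants may now depend on $x$ and $\theta$. For large $x$, with probability close to one, we have $\lambda_-<\lambda_i<\lambda_+$, and $\mathcal G_{\lfloor a/2\rfloor}$ holds for both flows.

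For $b\ge a/2$, let $F_b(\lambda)$ be the Schur complement of $\lambda-X$ on the range of $P_b$. It is increasing in $\lambda\ge\lambda_-$ in the operator order. By Lemma 3(ii) and (IV.8),

$$
F_b(\lambda)=u_b^*-P_bXP_b+O(N^{-1/2})
$$

at $\lambda=\lambda_\pm$. The same then holds at $\lambda=\lambda_i$. The $Q_b$ row of the equation $F_b(\lambda_i)P_b\psi=0$ gives

$$
Q_b\psi=g_b^*B_bP_{b-1}\psi+O(N^{-1}|P_{b-1}\psi|).
$$

In particular $|Q_b\psi|^2\le CN^{-1}|P_{b-1}\psi|^2$. Put $n=\lfloor\log N\rfloor$. For $b>a$, all but a fraction $O(n/N)$ of $|P_{b-1}\psi|^2$ thus lies in the range of $P_{b-n}$. By (III.1) and (III.2), the compression of $B_b^*B_b$ to this range is $c_b+o(1)$, simultaneously for all $b>a$, with probability tending to one. Therefore

$$
\log\frac{|P_b\psi|^2}{|P_{b-1}\psi|^2}=c_b\,g_b^{*2}+o(N^{-1})=\log\frac{u_b^*}{u_{b-1}^*}+o(N^{-1}).
$$

Summing over $b>a$ gives $|P_a\psi|^2=u_a^*/\lambda_*+o(1)$. Part (iii) follows from (IV.1). ∎

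## V. The Anharmonic Crystal

Let $X$ be $\mathcal M$ in the Fourier basis. Let $\hat\phi$ be the unitary Fourier transform of $\phi$, and put $\omega(\mathbf n)=\sum_{\nu=1}^34\sin^2(\pi n_\nu/L)$. As in [1], the lattice symmetries give

$$
S_{jk}=(1+\mathbf 1_{j\equiv-k})\mathcal V_{jk},\qquad \mathcal V_{jk}=L^{-2}\sum_l\mathbb E|\hat\phi(j,k,l)|^2,\qquad \sum_k\mathcal V_{0k}=\chi_L .
$$

Condition (A1) follows from the symmetry $\phi\mapsto-\phi$ and from translation by $(1,1,0)$.

### A. Concentration and Covariance

The Hessian of the Hamiltonian lies between $c_-\nabla^*\nabla$ and $c_+\nabla^*\nabla$. The Cramér–Rao and Brascamp–Lieb [17] inequalities give

$$
\frac1{c_+\,\omega(\mathbf n)}\le\mathbb E|\hat\phi(\mathbf n)|^2\le\frac1{c_-\,\omega(\mathbf n)}\qquad(\mathbf n\ne0). \tag{V.1}
$$

Thus $\mathcal V_{jk}\asymp(1+|j|+|k|)^{-1}$, and $c_a\ge c$.

Uniform convexity gives Gaussian concentration for functions of $\phi$ that are Lipschitz for $\|\nabla\phi\|_{\ell^2}$ [18]. By Cauchy–Schwarz in $l$,

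$$
(1+|j|+|k|)\Big|L^{-1}\sum_l\hat\phi(j,k,l)\Big|^2\le C\sum_l\omega(j,k,l)\,|\hat\phi(j,k,l)|^2 .
$$

Summing over $j,k$ gives $\|X\|_\star\le C\|\nabla\phi\|_{\ell^2}$. Since $X$ is linear in $\phi$, this proves (A2).

For the rest of (A3) we use the bound

$$
|\gamma(\mathbf x)|\le C(1+|\mathbf x|)^{-3},\qquad \gamma(\mathbf x):=\mathbb E\,\nabla_2\phi(0)\nabla_2\phi(\mathbf x), \tag{V.2}
$$

where $|\mathbf x|$ is the distance on the torus. In infinite volume this is due to Delmotte and Deuschel [16]. We adapt it as follows.

Let $\phi_t$ be the stationary Langevin dynamics, and let $\mathcal P_{s,t}$ be the transition matrix of the walk with conductances $W''(\nabla\phi_t)$. The Helffer–Sjöstrand representation [13,14] states that the covariance of $\nabla\phi$ is $\int_0^\infty\mathbb E\,\nabla\mathcal P_{0,t}\nabla^*\,dt$.

Consider any space-time stationary environment on $\mathbb Z^3$ with symmetric conductances in $[c_-,c_+]$. By [16], the second differences of its averaged heat kernel are at most $C(1+t)^{-5/2}e^{-c|\mathbf x|/\sqrt{1+t}}$. Apply this to the periodic extension of our environment and sum over periods. The times $t\le L^2$ then contribute at most $C(1+|\mathbf x|)^{-3}$.

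For $t>L^2$, translation invariance and Cauchy–Schwarz bound each entry of $\mathbb E\nabla\mathcal P_{0,t}\nabla^*$ by

$$
L^{-3}\big(\mathbb E\|\nabla\mathcal P_{0,t/2}\|_{\rm HS}^2+\mathbb E\|\mathcal P_{t/2,t}\nabla^*\|_{\rm HS}^2\big).
$$

The forward equation gives $\partial_t\|\mathcal P_{0,t}\|_{\rm HS}^2\le-2c_-\|\mathcal P_{0,t}\nabla^*\|_{\rm HS}^2$. The backward equation gives the analogous bound for $\nabla\mathcal P_{-t,0}$. Nash's on-diagonal estimate gives $\|\mathcal P_{0,L^2/2}\|_{\rm HS}\le C$. By stationarity in time, the times $t>L^2$ therefore contribute $O(L^{-3})$. This proves (V.2).

Since $\gamma$ is even in its first coordinate,

$$
4L\sin^2\!\Big(\frac{\pi k}L\Big)|\mathcal V_{jk}-\mathcal V_{0k}|\le\sum_{x,y}|\gamma(x,y,0)|\Big(1-\cos\frac{2\pi jx}L\Big)\le\frac{C|j|}L .
$$

Hence

$$
|\mathcal V_{jk}-\mathcal V_{0k}|\le C|j|/k^2, \tag{V.3}
$$

which completes (A3).

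### B. Scaling Limit and Universality

The next lemma is a periodic version of the central limit theorem of Naddaf and Spencer [13] and of Giacomin, Olla and Spohn [14]. It is proved in the Appendix.

**Lemma 5.** There is $\kappa\in[c_-,c_+]$ with the following property. If $h=h_L:\mathbb Z_L^3\to\mathbb R$ satisfies $\sup|\nabla h|\le C$ and $\sup|\nabla\nabla h|\to0$, then

$$
\log\mathbb E\exp\big(L^{-3/2}\langle\nabla h,\nabla\phi\rangle\big)=\frac{\|\nabla h\|_{\ell^2}^2}{2\kappa L^3}+o(1).
$$

Take for $h$ a finite combination of fixed Fourier modes. The lemma shows that the variables $\sqrt\kappa\,\hat\phi(\mathbf n)/L$ converge jointly to the Fourier coefficients of the free field on the unit torus. Each $X_{jk}$ is a sum of such variables over $l$. By (V.1), the terms with $|l|>n$ have total variance $O(1/n)$. Hence $\sqrt{\pi\kappa}\,X$ satisfies (A4), with a Gaussian limit that does not depend on $W$ and whose $(0,0)$ entry has positive variance.

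Next take $h(\mathbf x)=\omega(\mathbf n)^{-1/2}\cos(2\pi\mathbf n\cdot\mathbf x/L)$ and its multiples. The lemma gives $\omega(\mathbf n)\,\mathbb E|\hat\phi(\mathbf n)|^2\to1/\kappa$ whenever $\mathbf n\ne0$ and $\mathbf n/L\to0$. With (V.1), it follows that $\mathcal V_{0k}\sim1/(4\pi\kappa|k|)$ for $1\ll|k|\ll L$. Therefore

$$
2\pi\kappa\,\chi(a)=(1+o(1))\,a\log2\qquad(a\to\infty,\ a\le N).
$$

For fixed $k\ne0$, the limit of $\mathcal V_{0k}$ is $\coth(\pi|k|)/(4\pi\kappa|k|)$, so $2\pi\kappa\,\chi^\infty(a)=a\log2+O(1)$. Finally, $\chi(N)=\chi_L+O(1)$.

Theorem 2, applied to $\sqrt{\pi\kappa}\,X$, now gives all of Theorem 1 except the refined centering for $W(t)=t^2/2$.

### C. The Harmonic Centering

Let $W(t)=t^2/2$, and follow the reference flow for $X$. Then $g_a^2\asymp1/a$, so the effects of clipping are smaller than any power of $g_a$. Before clipping, the blocks $A_a$ and $B_a$ are independent of each other and of the higher shells, which determine $\Psi_a$. In (III.6),

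$$
T=\Psi Q_a\Psi+B^*\Psi B+B^*A\Psi+\Psi AB+B^*A^2B+O(g).
$$

The terms linear in $\Psi$, here and in (III.8), have mean zero up to clipping.

Let $Q_{>a}$ be the union of the shells above $a$. By (III.7) and $g_b/g_a=1+O((b-a)g_a^2)$, the block $Q_a\Psi_aP_{a-1}$ has entries $\sum_{l\in Q_{>a}}X_{kl}X_{lj}$, up to a matrix that is $O(g_a)$ in $\|\cdot\|_2$. Wick's rule gives

$$
(J_a)_{jj}=g_a^3\sum_{k\in Q_a}\Big(\sum_{l\in Q_{>a}}S_{kl}S_{lj}+\sum_{l\in Q_a}S_{jk}S_{kl}\Big)+O(g_a^4).
$$

By (V.3), $(J_a)_{jj}-(J_a)_{00}=O(g_a^3|j|2^{-a}+g_a^4)$. Summing (III.8) over the levels above $a$ therefore gives

$$
(\delta_a)_{kk}=g_a\sum_{l\in Q_{>a}}(S_{kl}-S_{0l})+O(g_a^2).
$$

Thus $r_a=c_ag_a+d_ag_a^3+O(g_a^4)$, where

$$
d_a=\sum_{k\in Q_a}\Big(\sum_{l\in Q_{>a}}\big[S_{0l}S_{kl}+S_{0k}(S_{kl}-S_{0l})\big]+\sum_{l\in Q_a}S_{0k}S_{kl}\Big).
$$

With $\rho=\sqrt{j^2+k^2}>0$, the explicit lattice sum gives $\mathcal V_{jk}=(4\pi\rho)^{-1}\big(1+O(e^{-c\rho}+\rho^2/L^2)\big)$. We use this for $|l|\le2^{(a+N)/2}$, and use (V.1) and (V.3) for larger $l$. The sums then become integrals, with error $O(\varepsilon_a)$, where $\varepsilon_a=2^{-a}+2^{(a-N)/2}$. We find $2\pi c_a=\log2+O(\varepsilon_a)$ and $(2\pi)^2d_a=I+O(\varepsilon_a)$. Writing $v=(k^2+l^2)^{-1/2}$,

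$$
I=\int_1^2\!dk\int_2^\infty\frac vl\,dl+\int_1^2\frac{dk}k\Big[\int_2^\infty\Big(v-\frac1l\Big)dl+\int_1^2v\,dl\Big].
$$

In the first term, rescale each range $2^n\le l\le2^{n+1}$ to $[1,2]$ and exchange $k$ and $l$. That term becomes $\int_1^2\frac{dk}k\int_0^1v\,dl$. Hence

$$
I=\int_1^2\frac{\log(4/k)}k\,dk=\frac32\log^22 .
$$

Since $u_a^2-u_{a-1}^2=2c_a+(2d_a-c_a^2)g_a^2+O(g_a^3)$, we obtain

$$
\pi u_a^2-\pi u_{a-1}^2=\log2+\frac{\log^22}{2\pi u_a^2}+O(\varepsilon_a+a^{-3/2}).
$$

Insert $\pi u_a^2=a\log2+O(\log a)$ on the right and sum over $a$. This gives $\pi\lambda_*^2=\log L+\frac12(\log2)\log\log L+O(1)$, and completes the proof of Theorem 1. ∎

## VI. Extensions of the Framework

Theorem 2 also covers the Gaussian ensembles $\mathbf{LIC}(L,0,3)$ and $\mathbf{LIC}(L,1,2)$ of [1], once the zero mode $X_{00}$ is given a fixed variance $s>0$. Their variances are comparable to $(1+|j|+|k|)^{-1}$, satisfy (V.3), and converge as $L\to\infty$.

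These examples show that the edge process retains information about the scaling limit. By Theorem 2(ii), the tail of $\xi_1$ is at most $e^{-c(s)x}$. If $s$ is replaced by $s'>1/c(s)$, the tail becomes at least $e^{-x/s'}$. A change in one macroscopic mode can thus change the limit law, whereas a change of interaction within (II.1) cannot.

## VII. Outlook

For the models (II.1), the spectrum separates microscopic from universal information. The interaction fixes the stiffness $\kappa$ and the centering $E_L$. The continuum free field fixes the fluctuations of the largest eigenvalues, although by Theorem 1(c) their eigenvectors have vanishing weight on any fixed set of Fourier modes.

Several questions remain open. We have no closed formula for the law of $(\xi_i)$, and the coefficient of $\log\log L$ is proved only for the harmonic crystal. The Goldstone modes of ordered three-dimensional $O(n)$ magnets have the same scaling, but we do not know the concentration condition (A2) for them. Critical points with a nonzero anomalous dimension lie outside the present argument, which relies on the summability of $g_a^3$.

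## Appendix: The Gaussian Limit on the Torus

We prove Lemma 5 by the coupling method of Funaki and Spohn [15]. We use their theorem that the torus laws of $\nabla\phi$ converge locally to the unique shift-ergodic, square-integrable gradient Gibbs measure of zero tilt.

The Langevin drift is local and Lipschitz, so the stationary gradient dynamics also converge locally, to a process $\zeta$. This process is ergodic under spatial shifts, because it is a factor of its initial state and of independent Brownian motions. Put $\sigma=W''(\zeta)$.

*Stationary solutions.* Call a vector field $\Xi$ on $\mathbb Z^3\times\mathbb R$ a *solution* if it is curl-free, square-integrable, space-time stationary jointly with $\zeta$, and

$$
\partial_t\Xi=-\nabla\nabla^*(\sigma\Xi).
$$

Its spatial average $\bar\Xi$ does not depend on time. Let $\mathcal D=\nabla^*\nabla$ act on each component. Since $\Xi$ is curl-free, $\nabla\nabla^*\Xi=\mathcal D\Xi$. Stationarity gives, for $\varepsilon>0$,

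$$
0=-\tfrac12\partial_t\,\mathbb E\big[\Xi\cdot(\varepsilon+\mathcal D)^{-1}\Xi\big]=\mathbb E\big[\sigma\Xi\cdot\mathcal D(\varepsilon+\mathcal D)^{-1}\Xi\big].
$$

Letting $\varepsilon\to0$, the spectral theorem yields

$$
\mathbb E[\sigma\Xi\cdot(\Xi-\bar\Xi)]=0. \tag{A.1}
$$

In particular, a solution with $\bar\Xi=0$ vanishes.

For each coordinate vector $e_\nu$, consider on the torus the stationary mean-zero solution of

$$
\partial_tw=-\nabla^*\big(W''(\nabla\phi)(e_\nu+\nabla w)\big).
$$

The energy estimate bounds $\mathbb E|\nabla w(0)|^2$ uniformly in $L$. Take a joint local limit of $(\nabla\phi,e_\nu+\nabla w)$, and then the conditional expectation of the second component given $\zeta$. This produces a solution $\Xi^\nu$ that is a function of $\zeta$. By ergodicity, its spatial average is $e_\nu$.

Uniqueness and cubic symmetry imply $\mathbb E\,\sigma\Xi^\nu=\kappa e_\nu$ for a constant $\kappa$. By (A.1), $\kappa=\mathbb E[\sigma\Xi^1\cdot\Xi^1]$. Jensen's inequality gives $\kappa\ge c_-$, and Cauchy–Schwarz gives $\kappa\le c_+$.

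For any solution, $\bar\Xi$ is shift-invariant and hence independent of the ergodic process $\zeta$. Uniqueness therefore gives

$$
\Xi=\sum_\nu\bar\Xi_\nu\,\Xi^\nu. \tag{A.2}
$$

*Response to a slowly varying force.* Tilt (II.1) by $\exp(L^{-3/2}\langle\nabla h,\nabla\phi\rangle)$. Drive the original dynamics $\phi_t$ and the tilted dynamics $\phi_t'$ by the same noise. Strict convexity makes this coupling contractive, so it has a jointly stationary version. The difference $w=L^{3/2}(\phi'-\phi)$ solves

$$
\partial_tw=-\nabla^*(\sigma_L\nabla w-\nabla h),\qquad \sigma_L=\int_0^1W''\big(\nabla\phi+sL^{-3/2}\nabla w\big)\,ds .
$$

Stationarity of $\mathbb E\|w\|_{\ell^2}^2$ and of $\mathbb E\langle h,w\rangle$ gives

$$
\mathbb E\|\nabla w\|_{\ell^2}^2\le CL^3,\qquad \mathbb E\langle\nabla h,\sigma_L\nabla w\rangle=\|\nabla h\|_{\ell^2}^2. \tag{A.3}
$$

View the system from a uniformly random site $\mathbf x$. The triples $(\nabla h(\mathbf x),\nabla\phi(\mathbf x+\cdot),\nabla w(\mathbf x+\cdot))$ are locally tight, since $\nabla w$ and its time derivative are bounded in mean square. Let $(p,\zeta,\Xi)$ be a limit point.

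Because $\nabla\nabla h\to0$, the forcing disappears from the equation for $\nabla w$, and $p$ is invariant under shifts. Also $\sigma_L\to\sigma$, by continuity of $W''$. Hence $\Xi$ is a solution. The invariant pair $(p,\bar\Xi)$ is independent of $\zeta$, so (A.2) gives

$$
\mathbb E[p\cdot\sigma\Xi]=\kappa\,\mathbb E[p\cdot\Xi].
$$

These expectations are the limits of their finite-volume counterparts, by the first bound in (A.3). Using the identity in (A.3) and $\mathbb E\phi=0$, we conclude that

$$
\mathbb E\,L^{-3/2}\langle\nabla h,\nabla\phi'\rangle=L^{-3}\,\mathbb E\langle\nabla h,\nabla w\rangle=\frac{\|\nabla h\|_{\ell^2}^2}{\kappa L^3}+o(1).
$$

Applied to $sh$, this determines the derivative in $s$ of $\log\mathbb E\exp(sL^{-3/2}\langle\nabla h,\nabla\phi\rangle)$. The derivative is bounded on $[0,1]$ by the Brascamp–Lieb inequality. Integrating over $s$ proves Lemma 5. ∎
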